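# A SHORT PROOF OF THE REGRET BOUND FOR REINFORCEMENT LEARNING WITH ABSTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) bounded the regret of UCBVI-AG, an optimistic algorithm for episodic reinforcement learning (RL) with abstention, in terms of its realized number of interactions. We give a shorter proof for the same algorithm and parameters. The proof runs the algorithm in a fictitious environment that mostly replays its past transitions, so that the empirical model is nearly correct by construction. A multinomial count transfers the conclusion to the true environment. Beyond the usual optimism and bonus-summation steps, the only other tool is a drift lemma proved by Markov's inequality. The bound also improves: the leading constant falls from 10 to 9, and the additive term shrinks by a factor of order $H\log(K+1)$. The same drift lemma yields the instance-dependent regret bound.

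## 1 INTRODUCTION

In RL with abstention, an agent may end an episode early in exchange for a known fallback reward. Anonymous (2026), henceforth the *source paper*, introduced the algorithm UCBVI-AG for this problem. Its main result (Theorem 1 there) states that, with probability at least $1-\delta$,

$$\mathrm{Reg}(K)\le 10\Big(H^{3/2}\sqrt{SA\,N_{\rm int}(K)L_1}+S^2AH^3L_2\log(K+1)\Big). \tag{1}$$

Here $N_{\rm int}(K)$ counts the steps actually taken, $L_1=\log(6HSAK/\delta)$, and $L_2=\log(12S^2AHK/\delta)$.

The difficulty is that the algorithm plans with the empirical kernel $\widehat P$, while its states are drawn from $P$. Since Azar et al. (2017), the standard response has been to estimate the *correction term* $(\widehat P-P)(V^k-V^\star)$ at every step. One applies Bernstein's inequality to each transition probability, absorbs part of the error into a recursion with growth factor $1+O(1/H)$, and sums the rest separately. With abstention, one must also control a martingale with a random number of nonzero terms. We therefore ask:

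*Can (1) be proved without estimating the correction term?*

It can. Suppose that a time-state-action triple visited $n$ times replays one of its past outcomes with probability $n/(n+1)$. The next state then has almost the law $\widehat P$, so the algorithm's own Bellman update describes the drift of $V^k-V^\star$. Moreover, every event is at most $K^{S^2AH}$ times as likely in the true environment as in this one. An exponential tail bound thus transfers at an additive cost, which is the second term of our regret bound.

Table 1: Comparison of the two proofs. Lemma numbers refer to the respective papers.

| Task | Source paper | This paper |
|---|---|---|
| Optimism and bonus sum | Lemmas 2, 5, 7 | Same argument (Lemma 3) |
| Passing from $\widehat P$ to $P$ | Entrywise Bernstein bound, correction bound, harmonic sum (Lemmas 3, 6) | A multinomial count (Lemma 2) |
| Propagating errors over stages | Weighted recursion (Lemmas 1, 8) | Not needed |
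| Trajectory noise | Hoeffding supermartingale, union bound over $N_{\rm int}(K)$ (Lemma 4) | Markov's inequality (Lemma 1) |
| Interaction count | Coupling, further supermartingale (Lemma 9) | Lemma 1 again |
| Resulting additive term | $10S^2AH^3L_2\log(K+1)$ | $19S^2AH^2L_1$ |

Table 1 lists the steps that are removed or replaced. The results are as follows.

- **Interaction-dependent Upper Bound (Theorem 1).** We prove a bound that implies (1), constants included, for all parameter values. The only concentration result we quote is Hoeffding's inequality for i.i.d. variables.
- **Instance-dependent Upper Bound (Theorem 2).** One more use of the drift lemma recovers the source paper's Proposition 1 and Theorem 2, with smaller additive terms.

The source paper's lower bounds are separate results and are not revisited here.

## 2 RELATED WORKS

**Regret analysis for tabular RL.** The model, the algorithm and the form of the bounds are due to the source paper, whose proof is the only earlier proof of (1) we know. The closest arguments without abstention are that of Azar et al. (2017) and its streamlined or refined versions (Agarwal et al., 2022; Nguyen & Mehta, 2023, Appendix F; Drago et al., 2025). See Chen et al. (2026) for a recent exposition of UCBVI. We keep the optimism and bonus-summation steps of this line of work and replace its treatment of the correction term. Bounding the model error in $\ell_1$ also avoids that term, but loses a factor $\sqrt S$ and so does not give (1). Comparable or smaller additive terms are known for other algorithms, through variance-based analyses (Zhang et al., 2024; Lee & Oh, 2025). Expressing regret through sub-optimality gaps is standard (Simchowitz & Jamieson, 2019).

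**Urns, likelihood ratios and drift.** Both of our tools have classical origins. The replay environment is the Pólya urn of Blackwell & MacQueen (1973). Lemma 2(a) is a pointwise redundancy bound of the kind used in universal coding (Krichevsky & Trofimov, 1981; Cesa-Bianchi & Lugosi, 2006, Chapter 9). Transferring a failure probability from a mixture at polynomial cost also underlies de Finetti reductions (Christandl et al., 2009). In RL, Jonsson et al. (2020) use Dirichlet mixtures to build confidence sets, while Foster et al. (2021) and Wang et al. (2024) analyze other algorithms through log-loss and Hellinger distance. Lemma 1 is a drift argument in the spirit of Hajek (1982). Our contribution is to combine these tools in a regret proof for UCBVI, which we have not seen done before.

## 3 PRELIMINARIES

**Notations.** Write $[H]=\{1,\dots,H\}$. For a kernel $q$ and a function $u$ on states, let $(qu)(s,a)=\sum_y q(y\mid s,a)u(y)$. Logarithms are natural, so $L_1>1$.

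**MDP with Abstention.** There are $S$ states $\mathcal S$, $A$ base actions $\mathcal A$, a horizon $H$, and an initial state $s_1$. At stage $h$ in state $s$, a base action $a$ earns $r_h(s,a)\in[0,1]$ and leads to a state drawn from $P_h(\cdot\mid s,a)$. Abstaining earns $G_h(s)\in[0,H-h+1]$ and ends the episode. Only $P$ is unknown.

All value functions vanish at stage $H+1$. A deterministic policy $\pi$ has $V_h^\pi(s)=G_h(s)$ where it abstains, and $V_h^\pi(s)=(r_h+P_hV^\pi_{h+1})(s,\pi_h(s))$ elsewhere. The optimal values satisfy

$$Q_h^\star=r_h+P_hV_{h+1}^\star,\qquad V_h^\star(s)=\max\Big\{G_h(s),\ \max_{a\in\mathcal A}Q_h^\star(s,a)\Big\}.$$

All these values lie in $[0,H-h+1]$.

**Regret.** If $\pi^k$ is the policy used in episode $k$, then $\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big)$.

## 4 ALGORITHM

We recall UCBVI-AG with bonus coefficient $c=1$, the setting of (1). Let $N_h^k(s,a,y)$ count the transitions from $(h,s,a)$ to $y$ before episode $k$, and let $N_h^k(s,a)=\sum_yN_h^k(s,a,y)$. Set

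$$\widehat P_h^k(y\mid s,a)=\frac{N_h^k(s,a,y)}{N_h^k(s,a)\vee1},\qquad b_h^k(s,a)=H\sqrt{\frac{L_1}{N_h^k(s,a)\vee1}}.$$

**Backward Value Iteration.** Starting from $V^k_{H+1}=0$, compute

$$Q_h^k=\min\big\{H-h+1,\ r_h+\widehat P_h^kV_{h+1}^k+b_h^k\big\},\qquad V_h^k(s)=\max\Big\{G_h(s),\ \max_{a\in\mathcal A}Q_h^k(s,a)\Big\}.$$

**Policy Execution.** The policy $\pi^k$ abstains where $V_h^k(s)=G_h(s)$ and otherwise plays a maximizer of $Q_h^k(s,\cdot)$. Ties are broken by any deterministic rule. For a randomized rule, condition on its seed.

## 5 REGRET UPPER BOUNDS

**Definition 1 (Number of Interactions).** Let $\tau_k$ be the stage at which episode $k$ abstains, or $H+1$ if it never does. Put $N_{\rm int}(K)=\sum_{k=1}^K(\tau_k-1)$.

**Interaction-dependent Upper Bound.** The main theorem is proved in Appendix B.

**Theorem 1.** *For every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, UCBVI-AG satisfies*

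$$\mathrm{Reg}(K)\le 9H^{3/2}\sqrt{SA\,N_{\rm int}(K)L_1}+19S^2AH^2L_1. \tag{2}$$

**Remark 1 (Recovery of (1)).** If $K\ge6$, then $10\log(K+1)>19$ and $L_2\ge L_1$, so (2) implies (1). If $K\le5$, then (1) always holds, because $\mathrm{Reg}(K)\le5H<10H\log12\cdot\log2$.

**Instance-dependent Upper Bound.** The next two quantities are those of the source paper.

**Definition 2 (Effective Horizon Length).** Among deterministic Markov policies that act optimally at every stage and state, $d^\star$ is the largest expected number of base actions in an episode.

**Definition 3 (Minimum Sub-optimality Gap).** $\gamma_{\min}$ is the least positive value of $V_h^\star(s)-Q_h^\star(s,a)$ over $[H]\times\mathcal S\times\mathcal A$, or $+\infty$ if there is none.

**Proposition 1 (Bound of Interaction).** *With probability at least $1-\delta$, inequality (2) holds together with*

$$N_{\rm int}(K)\le 2Kd^\star+\frac{29S^2AH^3L_1}{\gamma_{\min}}+\frac{92SAH^5L_1}{\gamma_{\min}^2}.$$

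**Theorem 2.** *With probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le\min\Big\{13H^{3/2}\sqrt{SAKd^\star L_1}+\frac{111SAH^4L_1}{\gamma_{\min}},\ 9H^2\sqrt{SAKL_1}\Big\}+44S^2AH^2L_1.$$

Both are proved in Appendix C. The source paper states its versions for the algorithm run with confidence parameter $\delta/2$. They follow from ours on replacing $\delta$ by $\delta/2$ and using $N_{\rm int}(K)\le HK$.

## 6 CONCLUSION

The regret upper bounds for UCBVI-AG follow from optimism, one change of measure, and one drift lemma applied to three potentials. The leading term still exceeds the source paper's lower bound by a factor $\sqrt H$, up to logarithms. We leave open whether the replay argument also shortens the analysis of variance-aware bonuses.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A SUMMARY OF NOTATIONS

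The *transcript* is the list of all transitions $(s_h^k,a_h^k,s_{h+1}^k)$ in the $K$ episodes. Every random quantity in Table 2 is a function of it. The values $V^\star$, $Q^\star$ and $V^{\pi^k}$ always refer to the true MDP, whichever law generates the transcript.

Table 2: Notation for the proofs.

| Notation | Description |
|---|---|
| $\mathcal I$ | The interactions $\{(k,h):1\le h<\tau_k\}$; there are $N_{\rm int}(K)$ of them |
| $\Delta_h^k$ | The gap $V_h^\star(s_h^k)-Q_h^\star(s_h^k,a_h^k)\ge0$ |
| $D$ | The total gap $\sum_{\mathcal I}\Delta_h^k$ |
| $B$ | The total bonus $\sum_{\mathcal I}b_h^k(s_h^k,a_h^k)$ |
| $\widetilde P_h^k(y\mid s,a)$ | The replay kernel $\dfrac{N_h^k(s,a,y)+P_h(y\mid s,a)}{N_h^k(s,a)+1}$ |

An *environment* $q$ is a family of probability kernels $q_h^k$. A *potential* $u$ is a family of functions $u_h^k:\mathcal S\to[-H,H]$, $h\in[H+1]$. Both $q^k$ and $u^k$ must be determined by the episodes before $k$. Let $\mathbb P_q$ be the law of the transcript when UCBVI-AG receives its next states from $q$. The true law is $\mathbb P=\mathbb P_P$.

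The *drifts* of $u$ under $q$ are

$$m_0^k=u_1^k(s_1)-u_{\tau_k}^k(s_{\tau_k}^k),\qquad m_h^k=(q_h^ku_{h+1}^k)(s_h^k,a_h^k)-u_h^k(s_h^k)\quad\text{for }(k,h)\in\mathcal I.$$

Thus $m_0^k$ accounts for returning from the end of the episode to its start. We sum the drifts, giving the negative ones slightly more weight:

$$\Psi(q,u)=\sum_{k=1}^K\sum_{h=0}^{\tau_k-1}\psi(m_h^k),\qquad \psi(m)=\min\{m,\tfrac43m\}.$$

Directly from the definition,

$$m\ge c-d\ \text{ with }c,d\ge0\quad\Longrightarrow\quad\psi(m)\ge c-\tfrac43d. \tag{3}$$

## B PROOF OF THEOREM 1

We deduce the theorem first. The two key lemmas are proved in Appendix B.1, and the standard facts in Appendix B.2.

*Proof of Theorem 1.* Let $f_h^k=V_h^k-V_h^\star$ and $g_h^k=V_h^\star-V_h^{\pi^k}$. Both are potentials. Consider the inequalities

$$\Psi(\widetilde P,f)\le8S^2AH^2L_1,\qquad\Psi(P,g)\le8HL_1. \tag{4}$$

By Lemma 1, the first fails with $\mathbb P_{\widetilde P}$-probability at most $e^{-S^2AHL_1}$. By Lemma 2(a), it therefore fails with $\mathbb P$-probability at most $(Ke^{-L_1})^{S^2AH}\le\delta/6$. By Lemma 1 again, the second fails with $\mathbb P$-probability at most $e^{-L_1}\le\delta/6$. So (4) and the event $\mathcal E$ of Lemma 3 hold together with probability at least $1-\delta/2$.

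Fix a transcript on which they hold. The rest of the proof is deterministic. By Lemma 3(a), $f\ge0$, and both $f^k$ and $g^k$ vanish at $(\tau_k,s_{\tau_k}^k)$.

**Step 1: Bonuses bound the gaps.** At an interaction, $V_h^k(s_h^k)=Q_h^k(s_h^k,a_h^k)$. Omitting the argument $(s_h^k,a_h^k)$, we have

$$f_h^k(s_h^k)+\Delta_h^k=Q_h^k-Q_h^\star\le b_h^k+(\widehat P_h^k-P_h)V_{h+1}^\star+\widehat P_h^kf_{h+1}^k\le\tfrac52b_h^k+\widetilde P_h^kf_{h+1}^k,$$

where the last step uses $\mathcal E$ and Lemma 2(b). So the drifts of $f$ under $\widetilde P$ satisfy $m_h^k\ge\Delta_h^k-\frac52b_h^k$ and $m_0^k=f_1^k(s_1)\ge0$. By (3) and (4),

$$D\le\tfrac{10}3B+8S^2AH^2L_1.$$

**Step 2: Gaps bound the regret.** By the Bellman equations, the drifts of $g$ under $P$ are $m_h^k=-\Delta_h^k$ and $m_0^k=V_1^\star(s_1)-V_1^{\pi^k}(s_1)$. Hence $\Psi(P,g)=\mathrm{Reg}(K)-\frac43D$. Now (4), Step 1 and Lemma 3(b) give

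$$\mathrm{Reg}(K)\le\tfrac43D+8HL_1\le\tfrac{40}9B+\tfrac{56}3S^2AH^2L_1\le9H^{3/2}\sqrt{SA\,N_{\rm int}(K)L_1}+19S^2AH^2L_1. \tag{5}$$

This is (2). □

### B.1 Key Lemmas

**Lemma 1 (Drift Bound).** *For every environment $q$, potential $u$ and $x>0$,*

$$\mathbb P_q\big(\Psi(q,u)>8Hx\big)\le e^{-x}.$$

*Proof.* Put $w=7H-u$, which takes values in $[6H,8H]$. Define

$$M=\prod_{(k,h)\in\mathcal I}\frac{w_{h+1}^k(s_{h+1}^k)}{(q_h^kw_{h+1}^k)(s_h^k,a_h^k)}=\prod_{k=1}^K\left[\frac{w_{\tau_k}^k(s_{\tau_k}^k)}{w_1^k(s_1)}\prod_{h=1}^{\tau_k-1}\frac{w_h^k(s_h^k)}{(q_h^kw_{h+1}^k)(s_h^k,a_h^k)}\right],$$

where the second form shifts the numerators cyclically within each episode.

In the first form, assign the factor 1 to every $(k,h)\notin\mathcal I$. Under $\mathbb P_q$, each of the $KH$ factors then has conditional mean 1 given the earlier transitions. Hence $\mathbb E_qM=1$.

The second form has one ratio $y/z$ for each drift $m$, with $y-z=m$ and $y,z\in[6H,8H]$. For each of them,

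$$\log\frac yz\ge1-\frac zy=\frac my\ge\min\Big\{\frac m{8H},\frac m{6H}\Big\}=\frac{\psi(m)}{8H}.$$

Thus $\Psi(q,u)\le8H\log M$, and Markov's inequality gives $\mathbb P_q(M>e^x)\le e^{-x}$. □

**Lemma 2 (Replay Environment).**

*(a) Every set $E$ of transcripts satisfies $\mathbb P(E)\le K^{S^2AH}\,\mathbb P_{\widetilde P}(E)$.*

*(b) Every $v:\mathcal S\to[0,H]$ satisfies $\widehat P_h^kv\le\widetilde P_h^kv+\frac12b_h^k$.*

*Proof.* (a) Fix a transcript of positive $\mathbb P$-probability. Under either law, its probability is the product of its transition probabilities. Group these factors by the $HSA$ triples $(h,s,a)$. It suffices to show that, in each nonempty group, the ratio of the true product to the replay product is at most $K^S$.

Suppose the triple is visited $n\le K$ times and produces $j\le S$ distinct next states. Let $n_1,\dots,n_j\ge1$ be their multiplicities and $p_1,\dots,p_j>0$ their true probabilities. The true product is $\prod_ip_i^{n_i}$. The visits occur in different episodes, so the counts are updated between them, and the replay product is

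$$\frac1{n!}\prod_{i=1}^jp_i(1+p_i)\cdots(n_i-1+p_i)\ \ge\ \frac1{n!}\prod_{i=1}^jp_i\,(n_i-1)!.$$

The ratio is therefore at most

$$\frac{n!}{(n-j)!}\cdot\left[(n-j)!\prod_{i=1}^j\frac{p_i^{\,n_i-1}}{(n_i-1)!}\right]\le n^j\le K^S,$$

because the bracket is one term in the multinomial expansion of $(p_1+\dots+p_j)^{n-j}\le1$.

(b) Fix $(s,a)$ and let $n=N_h^k(s,a)$. If $n=0$, the left side is zero. Otherwise $\widetilde P_h^kv\ge\frac n{n+1}\widehat P_h^kv$, so

$$\widehat P_h^kv-\widetilde P_h^kv\le\frac H{n+1}\le\frac H{2\sqrt n}\le\tfrac12b_h^k.\qquad\square$$

### B.2 Auxiliary Lemma

The following facts and their proofs are standard (Azar et al., 2017; Anonymous, 2026).

**Lemma 3 (Optimism and Bonus Sum).**

*(a) Let $\mathcal E$ be the event that $|(\widehat P_h^k-P_h)V_{h+1}^\star|\le b_h^k$ at all $(k,h,s,a)$. Then $\mathbb P(\mathcal E)\ge1-\delta/6$. On $\mathcal E$, we have $V_h^k\ge V_h^\star$ everywhere, and $V^k$, $V^\star$, $V^{\pi^k}$ agree at $(\tau_k,s_{\tau_k}^k)$.*

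*(b) Every transcript satisfies $B\le2H^{3/2}\sqrt{SA\,N_{\rm int}(K)L_1}$.*

*Proof.* (a) Realize $\mathbb P$ by drawing in advance an i.i.d. sequence of next states for each triple, and reading one entry per visit. By Hoeffding (1963), the average of $n$ i.i.d. variables in $[0,H]$ deviates from its mean by more than $H\sqrt{L_1/n}$ with probability at most $2e^{-2L_1}$. Apply this to the values of $V_{h+1}^\star$ on the first $n$ entries, for every triple and every $n\in[K]$. The total failure probability is at most $2HSAKe^{-2L_1}\le\delta/6$. At an unvisited triple, the error is at most $H\le b_h^k$.

On $\mathcal E$, if $V_{h+1}^k\ge V_{h+1}^\star$, then

$$r_h+\widehat P_h^kV_{h+1}^k+b_h^k\ge r_h+\widehat P_h^kV_{h+1}^\star+b_h^k\ge Q_h^\star.$$

Also $H-h+1\ge Q_h^\star$. Hence $Q_h^k\ge Q_h^\star$ and $V_h^k\ge V_h^\star$, and optimism follows by backward induction. Where $\pi^k$ abstains,

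$$G_h(s)=V_h^{\pi^k}(s)\le V_h^\star(s)\le V_h^k(s)=G_h(s).$$

At stage $H+1$, all three values are zero.

(b) A triple visited $n$ times contributes $H\sqrt{L_1}\sum_{i=0}^{n-1}(i\vee1)^{-1/2}$ to $B$. The sum is at most $2\sqrt n$: this is clear for $n\le1$, and for $n\ge2$ it is at most $2+\int_1^{n-1}t^{-1/2}dt=2\sqrt{n-1}$. The visit counts of the $HSA$ triples add up to $N_{\rm int}(K)$, so Cauchy–Schwarz gives the claim. □

## C PROOF OF THEOREM 2

Write $N=N_{\rm int}(K)$ and $\gamma=\gamma_{\min}$. A third potential replaces the source paper's coupling. The algebra after (6) follows that paper.

### C.1 Proof of Proposition 1

If $\gamma=\infty$, all base actions are optimal. Then $d^\star=H$, and the claim follows from $N\le HK$ and Theorem 1. Otherwise $0<\gamma\le H$. Define $\ell_{H+1}=0$ and

$$\ell_h(s)=\max\big\{1+(P_h\ell_{h+1})(s,a):\ a\in\mathcal A,\ Q_h^\star(s,a)=V_h^\star(s)\big\},\qquad\max\varnothing=0.$$

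Then $0\le\ell_h\le H-h+1$. Consider the policy that plays a maximizer, and abstains when the set is empty. It acts optimally everywhere and takes $\ell_1(s_1)$ base actions in expectation, so $\ell_1(s_1)\le d^\star$.

The drifts of the potential $-\ell$ under $P$ satisfy $m_0^k\ge-d^\star$ and

$$m_h^k=\ell_h(s_h^k)-(P_h\ell_{h+1})(s_h^k,a_h^k)\ge1-H\Delta_h^k/\gamma.$$

Indeed, if $\Delta_h^k=0$, then $m_h^k\ge1$ by the definition of $\ell$. Otherwise $\Delta_h^k\ge\gamma$ and $m_h^k\ge1-H$.

By Lemma 1 and (3), with probability at least $1-\delta/6$,

$$N\le\tfrac43Kd^\star+\frac{4HD}{3\gamma}+8HL_1\le\tfrac43Kd^\star+\frac H\gamma\Big(\tfrac43D+8HL_1\Big). \tag{6}$$

With probability at least $1-\delta$, both (5) and (6) hold. Since (5) bounds the last parenthesis, AM–GM gives

$$\begin{aligned}N&\le\tfrac43Kd^\star+\frac{19S^2AH^3L_1}\gamma+\frac{9H^{5/2}\sqrt{SAL_1}}\gamma\sqrt N\\&\le\tfrac43Kd^\star+\frac{19S^2AH^3L_1}\gamma+\frac{243SAH^5L_1}{4\gamma^2}+\frac N3.\end{aligned}$$

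Subtract $N/3$ and multiply by $3/2$. □

### C.2 Proof of Theorem 2

Work on the event of Proposition 1, and put $X=SAH^4L_1/\gamma$ and $Y=S^2AH^2L_1$. Insert the bound on $N$ into (2). Subadditivity of the square root and $\sqrt{XY}\le(X+Y)/2$ give

$$\begin{aligned}\mathrm{Reg}(K)&\le9\sqrt2\,H^{3/2}\sqrt{SAKd^\star L_1}+9\sqrt{29XY}+9\sqrt{92}\,X+19Y\\&\le13H^{3/2}\sqrt{SAKd^\star L_1}+111X+44Y.\end{aligned}$$

Inserting $N\le HK$ into (2) gives the other entry of the minimum. □
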